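# The price of simplices in optimistic optimization of piecewise affine functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimistic optimization of a piecewise affine (PWA) function over a polytope has been based on nested partitions into simplices. We determine how much such partitions must lose on thin polytopes in a fixed dimension $n\ge2$. Let $\kappa$ be the aspect ratio of the polytope in the norm or seminorm in which the objective is Lipschitz. Let $\varepsilon$ be the relative accuracy and put $R=\min\{\kappa,1/\varepsilon\}$. We prove that every hierarchy of simplices, whatever its splitting rule, exceeds the covering number by a factor $\exp(\Omega(\sqrt{\log R}))$ at some scale above $\varepsilon$. With Lipschitz-based radii, optimistic optimization needs that many evaluations to certify accuracy $\varepsilon$ for some PWA function with at most $2n$ pieces. For polytopes with boundedly many vertices, we construct a hierarchy whose excess is $\exp(O(\sqrt{\log R}))$, whereas that of edgewise subdivision is $\Omega(R)$. For polygons with boundedly many vertices, the optimal excess over all scales is $2^{(1+o(1))\sqrt{2\log_2\kappa}}$. For objectives that ignore a direction, no simplicial hierarchy with bounded branching and geometric Lipschitz-based radii converges exponentially in the worst case.

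*Key words:* Piecewise affine function; optimistic optimization; simplicial subdivision; lower bound.

## 1 Introduction

Deterministic optimistic optimization (DOO) [7,11] minimizes a function by exploring a tree of nested cells. To apply it to continuous PWA functions over a polytope, Xu, van den Boom, and De Schutter [15] triangulate the polytope and refine it by edgewise subdivision [4]. They state an exponential convergence rate, and they leave the search for other partitioning schemes to future work.

Edgewise subdivision cuts all directions equally often. This is wasteful if the feasible set is thin, as happens with tight two-sided constraints. It is also wasteful if the objective ignores some directions. For objectives of the latter kind, Sunkara and Tripathy [14] remove the waste with boxes that are cut only in the relevant directions. We ask whether simplices can do the same.

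They cannot, and we identify the order of the unavoidable loss. The *overhead* of a hierarchy is the largest ratio, over the scales above $\varepsilon$, between its number of cells and the covering number. Boxes have bounded overhead. For simplices in a fixed dimension, we obtain three results.

- Every hierarchy has overhead $\exp(\Omega(\sqrt{\log R}))$, and the same bound holds for the worst-case cost of certification by DOO (Theorem 9). We assume nothing about conformity, cell shapes, or the number of children.
- Overhead $\exp(O(\sqrt{\log R}))$ is attained, up to a factor equal to the size of one triangulation of the polytope (Theorem 11). The constant in the exponent is determined in the plane. It is also determined in every dimension when exactly one direction is ignored and the projected cells are well shaped (Theorem 12).
- If a direction is ignored, DOO with bounded branching and geometric Lipschitz-based radii has worst-case error at least $\exp(-O(\log^2t))$ after $t$ iterations (Corollary 10). So the exponential rate stated in [15] fails for such functions, and no other simplicial partitioning restores it.

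The mechanism is visible in the plane. A subtriangle that contains whole vertical chords of its parent over an interval has two edges on the parent's boundary, so it reaches a corner. Hence every substantial refinement roughly doubles the number of triangles met by a typical vertical line. Refining rarely avoids many doublings, but then each refinement creates too many cells at once.

Trading a constant loss per level against a large fan-out is familiar from partition trees [2,9], and our constructions use that idea. Nested anisotropic triangulations are studied in [3,10], where greedy bisection is shown to reach the right triangle shape asymptotically for strictly convex functions. Our bounds concern the scales before such adaptation is complete. Smallest bisection trees of the regular simplex are computed in [12]. We know of no earlier lower bound showing an unbounded overhead for all simplicial hierarchies in a fixed dimension.

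Sections 2 and 3 give the definitions and the problem. Section 4 proves the lower bounds and Section 5 gives the constructions. Section 6 contains an example, and Section 7 concludes.

## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^n$, $n\ge2$, be a polytope with nonempty interior. Let $\|x\|=\|Dx\|_2$ for a matrix $D$ of rank $d\ge1$. The setting of [15] is $D=I$. Diameters refer to $\|\cdot\|$.

We write $|\cdot|$ for volume in the appropriate dimension and $\omega_m$ for the volume of the unit ball of $\mathbb R^m$. Logarithms are natural unless a base is shown. The positive constants $c,C$ depend only on $n$ unless stated otherwise, and may change from line to line.

**Definition 1 (Widths)** *By John's theorem [8], we can choose affine coordinates in which $\|x\|^2=x_1^2+\dots+x_d^2$ and the projection of $\mathcal X$ on the first $d$ coordinates lies between $E$ and $dE$. Here $E$ is a centered, axis-parallel ellipsoid with semi-axes $w_1\ge\dots\ge w_d>0$. Put $w_i=0$ for $i>d$ and rescale so that $w_1=1$. Define*

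$$\kappa=1/w_n\in[1,\infty],\qquad \Phi(\delta)=\prod_{i=1}^n\max\{1,w_i/\delta\}.$$

Note that $\operatorname{diam}\mathcal X\ge2$. A grid of side $\delta$ in the first $d$ coordinates has at most $C\Phi(\delta)$ cubes that meet $\mathcal X$. Conversely, project on the coordinates with $w_i\ge\delta$ and compare volumes. This shows that covering $\mathcal X$ takes at least $\Phi(\delta)$ sets of diameter $\delta$. So $\Phi$ is the covering number up to constants. Also $\Phi(\delta/k)\le k^n\Phi(\delta)$ for $k\ge1$.

**Definition 2 (Simplicial partitioning)** *A simplicial partitioning is a tree of cells with root $\mathcal X$, in which every other cell is an $n$-simplex. Each cell has finitely many children, which cover it and have disjoint interiors. The largest diameter at depth $h$ tends to $0$ as $h\to\infty$.*

*The partitioning is $\sigma$-well-shaped if the projection of every non-root cell $T$ on the first $d$ coordinates contains a ball of radius $\sigma\operatorname{diam}T$. For $d=1$ this always holds with $\sigma=1/2$.*

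**Definition 3 (Overhead)** *For $0<\delta\le1$, the $\delta$-cut consists of the cells of diameter at most $\delta$ whose parent has diameter greater than $\delta$. It is a finite partition of $\mathcal X$, whose size we denote by $N(\delta)$. For $0<\varepsilon\le1$, put*

$$\Gamma(\varepsilon)=\sup_{\varepsilon\le\delta\le1}\frac{N(\delta)}{\Phi(\delta)},\qquad R=\min\{\kappa,1/\varepsilon\}.$$

We use the following property of edgewise subdivision [4]. With factor $k$, it splits an ordered $n$-simplex with consecutive edge vectors $e_1,\dots,e_n$ into $k^n$ ordered simplices of equal volume. The consecutive edge vectors of each are a permutation of $e_1/k,\dots,e_n/k$. Repeated subdivision multiplies the factors. Hence a total factor $k$ multiplies the diameter by a number between $1/(nk)$ and $n/k$.

## 3 Problem statement

We minimize $f$ over $\mathcal X$, where $f$ belongs to the class $\mathcal F$ of continuous PWA functions that are 1-Lipschitz for $\|\cdot\|$ and satisfy

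$$f(x)\ge f(a)+\frac{\|x-a\|}{2\sqrt n}\quad\text{for some }a\in\mathcal X\text{ and all }x\in\mathcal X. \tag{1}$$

If $d=n$, the minimizer is unique. If $d<n$, then $f$ ignores $n-d$ directions. The class contains the functions

$$f_a(x)=\tfrac12\max_{i\le d}|x_i-a_i|,\qquad a\in\mathcal X.$$

Each cell $T$ has a representative point $x_T\in T$ and a radius

$$r_T\ge\max_{x\in T}\|x-x_T\|. \tag{2}$$

In [15], the radii $\nu\rho^h$ are likewise derived from the Lipschitz constant and the longest edges. The partitioning, points, and radii may depend on $\mathcal X$, $D$, and $\varepsilon$, but not on $f$.

DOO starts from the root. It repeatedly expands a leaf with the smallest value of $b(T)=f(x_T)-r_T$, evaluating $f$ at the representative points of all its children. It *certifies* accuracy $\varepsilon$, in the sense of [1], once the best evaluated value exceeds the smallest $b$-value of a leaf by at most $\varepsilon$. Let $W(\varepsilon)$ be the supremum over $\mathcal F$ of the number of evaluations up to that moment.

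Two facts follow from (2):

- Some leaf contains a minimizer, so DOO only expands cells with $b(T)\le\min f$. By (1), these satisfy $\|x_T-a\|\le2\sqrt n\,r_T$.
- Accuracy $\varepsilon$ is certified as soon as the selected leaf has $r_T\le\varepsilon$.

If the cells could be dyadic grid cubes intersected with $\mathcal X$, these facts would give $W(\varepsilon)\le C\log(2/\varepsilon)$, and the overhead would be at most $C$. Our problem is to find how small $\Gamma$ and $W$ can be with simplices.

**Remark 4** Consider edgewise subdivision of a triangulation with $N_0$ simplices. One of them has diameter at least $2/N_0$. Any descendant of it with diameter at most $\delta$ occupies a fraction at most $(nN_0\delta/2)^n$ of its volume. At $\delta=1/R$ we have $\Phi(\delta)\le R^{n-1}$. So the scheme of [15] has $\Gamma(\varepsilon)\ge(2/(nN_0))^nR$.

## 4 Lower bounds

Fix $m$ with $1\le m\le\min\{d,n-1\}$, and put $r=n-m$ and $\beta=\binom nm$. Let $\pi$ be the projection on the first $m$ coordinates. We call $\pi T$ the *shadow* of $T$.

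### 4.1 *Shadows of simplices*

The first lemma is an instance of the Bézout argument used for mixed volumes in [13]. We claim no novelty for it.

**Lemma 5** *If $P$ and $Q$ are the projections of an $n$-simplex $S\subset\mathbb R^m\times\mathbb R^r$ on the two factors, then $\beta|S|\le|P|\,|Q|$.*

**PROOF.** By continuity, scaling, and translation, assume that the vertices are $0$ and integer points $(p_i,q_i)$, $i=1,\dots,n$. Consider the homomorphisms

$$\varphi(s)=(s^{p_1},\dots,s^{p_n}),\qquad \psi(u)=(u^{q_1},\dots,u^{q_n})$$

from $(\mathbb C^*)^m$ and $(\mathbb C^*)^r$ to $(\mathbb C^*)^n$. Their kernels are finite, say of orders $i_P$ and $i_Q$. By Kushnirenko's theorem [6, Ch. 6], the closures of their images in $\mathbb P^n$ are irreducible varieties of degrees $m!|P|/i_P$ and $r!|Q|/i_Q$.

The equation $\varphi(s)=\psi(u)$ has $n!|S|$ solutions, this being the absolute determinant of its exponent matrix. So the images have $n!|S|/(i_Pi_Q)$ common points. The images are closed in $(\mathbb C^*)^n$, so these points are isolated in the intersection of the closures. By Bézout's inequality [5, §12.3], two projective varieties have at most as many isolated common points as the product of their degrees. Hence $n!|S|\le m!\,r!\,|P|\,|Q|$. □

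**Lemma 6** *Let $0<\theta<1$, and let $T$ be an $n$-simplex whose shadow contains a ball of radius $\tau$. Suppose that $T$ is partitioned into finitely many simplices $S$ whose shadows have diameter at most $\theta^2\tau/m$. Then*

$$\sum_S|\pi S|\ge\beta(1-\theta)^n|\pi T|.$$

**PROOF.** Let $P'$ be obtained by shrinking $\pi T$ by the factor $1-\theta$ about the center of the ball. Write $F_z=\{y:(z,y)\in T\}$ for the fiber over $z$.

Fix $z\in P'$. By convexity, $\pi T$ contains the ball of radius $\theta\tau$ about $z$. Inscribe a regular $m$-simplex in this ball, lift its vertices to $T$, and interpolate. This gives an affine map $g:\mathbb R^m\to\mathbb R^r$ such that $(z'',g(z''))\in T$ whenever $\|z''-z\|_2\le\theta\tau/m$.

Let $S$ be a piece with $z\in\pi S$, and let $(z',y)\in S$. The point $z''=z-(z'-z)/\theta$ is within $\theta\tau/m$ of $z$. So $T$ contains

$$\frac{(z',y)+\theta\,(z'',g(z''))}{1+\theta}=\Big(z,\ g(z)+\frac{y-g(z')}{1+\theta}\Big).$$

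Therefore $y-g(z')\in(1+\theta)(F_z-g(z))$. The shear $(z',y)\mapsto(z',y-g(z'))$ preserves volumes and shadows. Applying Lemma 5 to the sheared simplex gives

$$\beta|S|\le(1+\theta)^r|\pi S|\,|F_z|\qquad\text{for all }z\in\pi S\cap P'.$$

It follows that

$$\int_{S\cap\pi^{-1}P'}\frac{dx}{|F_{\pi x}|}\le\frac{(1+\theta)^r}{\beta}|\pi S|.$$

Summed over $S$, the left-hand sides give $|P'|=(1-\theta)^m|\pi T|$. Finally, $(1+\theta)^{-1}\ge1-\theta$. □

### 4.2 *Growth of the overhead*

For a given simplicial partitioning, define

$$B(\delta)=\frac{\delta^mN(\delta)}{|\pi\mathcal X|},\qquad M(\delta)=\frac1{|\pi\mathcal X|}\sum_{T\text{ in the }\delta\text{-cut}}|\pi T|.$$

Thus $M(\delta)$ is the average number of cells that meet a fiber, and

$$1\le M(\delta)\le\omega_mB(\delta). \tag{3}$$

Put $\mu=1$ in general. If $m=d$ and the partitioning is $\sigma$-well-shaped, we may instead put $\mu=m$. In that case the constants in the next lemma also depend on $\sigma$.

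**Lemma 7** *(i) Let $0<\delta_*\le\delta_0\le1$ and $H=\log(\delta_0/\delta_*)$. Then*

$$\log\sup_{\delta_*\le\delta\le\delta_0}B(\delta)\ge\sqrt{2\mu H\log\beta}-C\log(2+H).$$

*(ii) We have $\displaystyle\limsup_{\delta\to0}\frac{\log B(\delta)}{\sqrt{\log(1/\delta)}}\ge2\sqrt{2\mu\log\beta}$.*

**PROOF.** We first show that there is a constant $c_0$ such that, for every $0<\theta<1$,

$$\delta'=c_0\theta^3\delta\Big(\frac{M(\delta)}{B(\delta)}\Big)^{1/\mu}\quad\Longrightarrow\quad M(\delta')\ge\beta(1-\theta)^{n+1}M(\delta). \tag{4}$$

By (3), we can take $c_0$ so small that $c_0\omega_m^{1/\mu}\le1/2$, and then $\delta'\le\delta/2$.

Call a cell $T$ of the $\delta$-cut *good* if $|\pi T|\ge\theta\delta^mM(\delta)/B(\delta)$. This threshold is $\theta$ times the average shadow volume. So the good cells carry at least a fraction $1-\theta$ of the total shadow volume.

Let $\tau$ be the inradius of the shadow of a good cell. A polytope is covered by the inward prisms over its facets whose height is its inradius. Hence

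$$|\pi T|\le C\tau(\operatorname{diam}\pi T)^{m-1}, \tag{5}$$

and so $\tau\ge c\theta\delta M(\delta)/B(\delta)$. In the well-shaped case we use instead $\tau\ge\sigma(|\pi T|/\omega_m)^{1/m}$. In both cases,

$$\tau\ge c\theta\delta\,(M(\delta)/B(\delta))^{1/\mu}.$$

For small $c_0$ we therefore have $\delta'\le\theta^2\tau/m$. Applying Lemma 6 to the partition of each good cell by the $\delta'$-cut proves (4).

Now iterate (4) from $\delta_0$ to obtain $\delta_1,\delta_2,\dots$. If $0<L\le\log(\beta(1-\theta)^{n+1})$, then $\log M(\delta_j)\ge jL$. Consequently,

$$\log\frac{\delta_j}{\delta_{j+1}}\le\frac{\log B(\delta_j)-jL}{\mu}+\log\frac1{c_0\theta^3}. \tag{6}$$

(i) Take $\theta=1/(2(n+1)(2+H))$. Then $L=\log\beta-1/(2+H)>0$ is admissible. Let $\lambda$ be the left-hand side of the claim, and put $\lambda'=\lambda+\mu\log(1/(c_0\theta^3))$. By (3), $\lambda'>0$. Summing (6) over the indices with $\delta_j\ge\delta_*$ gives

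$$H\le\frac1\mu\sum_{j\ge0}\max\{\lambda'-jL,0\}\le\frac{(\lambda'+L)^2}{2\mu L}.$$

Thus $\lambda'+L\ge\sqrt{2\mu HL}$. Since $HL\ge H\log\beta-1$ and $\lambda'-\lambda\le C\log(2+H)$, the claim follows.

(ii) Suppose that $\log B(\delta)\le\gamma\sqrt{\log(1/\delta)}$ for all $\delta\le\delta_0<1$, where $0<\gamma<2\sqrt{2\mu\log\beta}$. Fix $\theta$ so small that an admissible $L$ satisfies $\gamma<2\sqrt{2\mu L}$. Put $u_j=\sqrt{\log(1/\delta_j)}$, which tends to infinity, and $\xi_j=u_j/j$. By (6) and the arithmetic-geometric mean inequality,

$$u_{j+1}-u_j\le\frac{u_{j+1}^2-u_j^2}{2u_j}\le\frac\gamma{2\mu}-\frac L{2\mu\xi_j}+o(1)\le\xi_j+\frac\gamma{2\mu}-\sqrt{\frac{2L}\mu}+o(1).$$

For large $j$, the last expression is at most $\xi_j-\zeta$ with a fixed $\zeta>0$. This gives $\xi_{j+1}\le\xi_j-\zeta/(j+1)$. So $\xi_j$ eventually becomes negative, which is a contradiction. □

### 4.3 *Cost of optimistic optimization*

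**Lemma 8** *For every $0<\delta\le1$, there is a point $a_0\in\mathcal X$ with the following property. Run DOO on $f_a$, where $a\in\mathcal X$ and $\|a-a_0\|\le\delta/8$. As long as it has made fewer than $cN(\delta)/\Phi(\delta)$ evaluations, some leaf has $b(T)<-\delta/8$. In particular, $W(\varepsilon)\ge c\,\Gamma(8\varepsilon)$ for $\varepsilon\le1/8$.*

**PROOF.** Cover $\mathcal X$ by at most $C\Phi(\delta)$ subsets of diameter at most $\delta/8$. One of them contains the representative points of at least $cN(\delta)/\Phi(\delta)$ cells $S$ of the $\delta$-cut. Choose $a_0$ in this subset.

Let $T$ be a proper ancestor of such a cell $S$. Then $\operatorname{diam}T>\delta$, so $r_T>\delta/2$. Since $x_S\in T$, we have $\|x_T-a\|\le r_T+\delta/4$. Thus

$$b(T)\le\tfrac12(r_T+\delta/4)-r_T<-\delta/8.$$

Until $S$ has been evaluated, one of its proper ancestors is a leaf. As $f_a\ge0$, accuracy $\delta/8$ cannot be certified before then. □

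The proof uses only finitely many strict inequalities. So it also applies to $\min\{2f_a,f_a+\zeta\}$ for small $\zeta>0$, which is nonconvex and has Lipschitz constant exactly 1.

From now on, write

$$\Lambda(\varepsilon)=\sqrt{2(n-1)\log n\,\log(1/\varepsilon)}.$$

**Theorem 9** *Consider any simplicial partitioning, with any points and radii satisfying (2). Let $G$ stand for either $\Gamma$ or $W$, and let $0<\varepsilon\le1$.*

*(i) For every polytope and every seminorm as in Section 2,*

$$\log G(\varepsilon)\ge\sqrt{\frac{2\log n}{n-1}\log R}\;-\;C\log(2+\log R).$$

*(ii) Let $d=n-1$ and let the partitioning be $\sigma$-well-shaped, which is no restriction if $n=2$. Then*

$$\log G(\varepsilon)\ge\Lambda(\varepsilon)-C_1\log(2+\log(1/\varepsilon)),\qquad \limsup_{\varepsilon\to0}\frac{\log G(\varepsilon)}{\Lambda(\varepsilon)}\ge2,$$

*where $C_1$ depends only on $\mathcal X$, $D$, and $\sigma$.*

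**PROOF.** If $w_{m+1}\le\delta\le w_m$, then $\Phi(\delta)=w_1\cdots w_m/\delta^m$. Also $|\pi\mathcal X|\ge\omega_mw_1\cdots w_m$. Hence $N(\delta)/\Phi(\delta)\ge\omega_mB(\delta)$ on this interval.

(i) Assume $R>1$, since otherwise the claim is trivial. The numbers $v_i=\max\{w_i,\varepsilon\}$ decrease from $v_1=1$ to $v_n=1/R$. So $v_m/v_{m+1}\ge R^{1/(n-1)}$ for some $m\le n-1$. Then $v_m=w_m>0$, so $m\le d$. Apply Lemma 7(i) to the interval $[v_{m+1},v_m]$, with $\mu=1$ and $\beta\ge n$. This proves the bound for $\Gamma$.

(ii) Apply both parts of Lemma 7 with $m=\mu=n-1$, $\beta=n$, and $\delta_0=w_{n-1}$.

The bounds for $W$ follow from Lemma 8. Replacing $\varepsilon$ by $8\varepsilon$ changes each square root by at most a constant, and for $\varepsilon>1/8$ it suffices that $W\ge1$. □

We now return to the algorithm exactly as in [15], with at most $K$ children per cell and radius $\nu\rho^h$ at depth $h$. A cell at depth $h$ is *near-optimal* if $f(x_T)-\min f\le\nu\rho^h$. The exponential rate in [15, Proposition 7(iii)] requires near-optimality dimension zero. This means a bound $C_0$ on the number of near-optimal cells that holds at all depths.

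**Corollary 10** *Consider any simplicial partitioning with at most $K$ children per cell and radii $\nu\rho^h$, $0<\rho<1$, that satisfy (2).*

*(i) If one bound $C_0$ is valid for all the functions $f_a$, then $KC_0\ge c\,\Gamma(\varepsilon)$ for every $\varepsilon$. In particular, $KC_0\ge c\exp(c\sqrt{\log\kappa})$.*

*(ii) If $d<n$, then some $f_a$ has no finite bound $C_0$. This holds for a residual set of $(a_1,\dots,a_d)$.*

*(iii) If $d<n$, then for every $t\ge2$ there is an $a$ such that the best value of $f_a$ found in $t$ iterations exceeds the minimum by at least $\exp(-C_2\log^2t)$. Here $C_2$ depends only on $n,K,\nu,\rho$.*

**PROOF.** (i) Given $\delta\le1$, let $h$ be the last depth with $2\nu\rho^h>\delta$. It exists because $2\nu\ge\operatorname{diam}\mathcal X\ge2$. The cells at depth $h+1$ have diameter at most $\delta$, so depth $h$ has at least $N(\delta)/K$ cells.

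Cover $\mathcal X$ by at most $C\Phi(\delta)$ subsets of diameter at most $\delta/2$. One of them contains at least $cN(\delta)/(K\Phi(\delta))$ representative points of depth $h$. For $a$ in that subset, all these points satisfy $f_a(x_T)<\nu\rho^h$. The last assertion follows from Theorem 9(i).

(ii) Fix an integer $C_0$. Consider the points $(a_1,\dots,a_d)$ for which some depth has more than $C_0$ cells with $f_a(x_T)<\nu\rho^h$. They form an open subset of the projection of $\mathcal X$. Every cell has $\kappa=\infty$. So the proof of (i), applied to the subtree of an arbitrarily small cell, shows that this subset is dense. Baire's theorem gives the claim.

(iii) By Theorem 9(i), we can choose $\varepsilon$ with $\log(1/\varepsilon)=O(\log^2t)$, and $\delta\in[\varepsilon,1]$, so that the threshold in Lemma 8 exceeds $1+Kt$. Let $a$ be within $\delta/8$ of the point $a_0$ of that lemma. Every cell expanded in the first $t$ iterations then has $b(T)<-\delta/8$, and hence radius greater than $\varepsilon/8$.

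So all evaluated cells have depth at most some $h=O(\log(1/\varepsilon))$. There are at most $K^{h+1}$ such cells, and they do not depend on $a$. The polytope contains a segment of length $\delta/8$ starting at $a_0$. Some point $a$ of this segment has distance at least $\delta/(32K^{h+1})$ from all their representative points. By (1), the error for $f_a$ is at least $\exp(-O(\log(1/\varepsilon)))$. □

## 5 Partitionings that attain the bounds

Both constructions refine in a few large steps. Unlike in [15], the number of children varies with the depth. The children of the root are called generation 0.

### 5.1 *Arbitrary polytopes*

**Theorem 11** *Suppose that $\mathcal X$ has a triangulation with $N_0$ simplices. There is a simplicial partitioning, independent of $\varepsilon$, such that*

$$\Gamma(\varepsilon)\le CN_0\exp(C\sqrt{\log R})\qquad\text{for all }0<\varepsilon\le1.$$

*With suitable radii, $W(\varepsilon)$ obeys the same bound for $\varepsilon\ge w_n$. This covers all $\varepsilon$ if $d<n$.*

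**PROOF.** Take nested grids in the first $d$ coordinates with sides $s_j=2n\,2^{-j(j+1)/2}$, positioned so that one cube of grid 0 contains $\mathcal X$. Generation 0 is the given triangulation.

To obtain generation $j$, intersect each cell of generation $j-1$ with the cubes of grid $j$. Triangulate each full-dimensional piece without adding vertices. A piece has at most $3n+1$ facets, so this takes at most $A$ simplices, where $A$ depends only on $n$.

By induction, each cube of grid $j$ contains at most $N_0A^j$ cells of generation $j$. These have diameter at most $\delta_j=\sqrt n\,s_j$, which we take as their radius. The root has radius $\delta_0$.

If $\delta_j\le\delta<\delta_{j-1}$, then $j\le C+C\sqrt{\log(1/\delta)}$ and

$$N(\delta)\le CN_0A^j\Phi(s_j)\le CN_0A^j2^{nj}\Phi(\delta). \tag{7}$$

For $\kappa=\infty$, this proves the bound on $\Gamma$.

For $\kappa<\infty$, let $J$ be the first index with $\delta_J\le w_n$, so that $J\le C+C\sqrt{\log\kappa}$. After generation $J$, switch to edgewise subdivision with factor 2, and use diameters as radii. Inequality (7) covers $\delta\ge\delta_J$. For $\delta<\delta_J$, each cell of generation $J$ contributes at most $(2n\delta_J/\delta)^n$ cells to the $\delta$-cut. Moreover, $\Phi(\delta)=(\delta_J/\delta)^n\Phi(\delta_J)$. Hence $N(\delta)\le CN_0A^J\Phi(\delta)$, which completes the bound on $\Gamma$.

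Now let $\varepsilon\ge w_n$. Before certifying, DOO expands only the root and cells of generations with $\delta_j>\varepsilon$, all of which precede the switch. By Section 3, the expanded cells of generation $j$ lie in at most $C$ cubes. Each has at most $A2^{n(j+1)}$ children. Summing $CN_0A^{j+1}2^{n(j+1)}$ over these generations gives the bound on $W$. □

### 5.2 *Sharp constants*

**Theorem 12** *(i) Let $d=n-1$. There are $\sigma>0$ and $C_1$, depending only on $\mathcal X$ and $D$, with the following properties. For each $0<\varepsilon\le1$, some $\sigma$-well-shaped partitioning with suitable radii satisfies*

$$\log\Gamma(\varepsilon),\ \log W(\varepsilon)\le\Lambda(\varepsilon)+C_1\log(2+\log(1/\varepsilon)).$$

*Moreover, a single such partitioning satisfies $\log\Gamma(\varepsilon),\log W(\varepsilon)\le2\Lambda(\varepsilon)+C_1$ for all $\varepsilon$.*

*(ii) If $n=d=2$ and $\mathcal X$ has $v$ vertices, then some simplicial partitioning satisfies $\Gamma(\varepsilon)\le Cv\,2^{\sqrt{2\log_2\kappa}}$ for all $\varepsilon$.*

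**PROOF.** Put $m=n-1$. A *prism* is a set $\{(z,y):z\in\Delta,\ g(z)\le y\le g'(z)\}$, where $\Delta$ is an $m$-simplex and $g\le g'$ are affine on $\Delta$.

Let $p_1,\dots,p_n$ be the vertices of $\Delta$. Let $g_i$ be the affine function that equals $g'$ at $p_1,\dots,p_i$ and $g$ at the other vertices. The $n$ layers between $g_{i-1}$ and $g_i$ partition the prism. Each layer of positive volume is an $n$-simplex and is itself a prism over $\Delta$. Layers of zero volume are discarded.

Partition $\pi\mathcal X$ into simplices over which the top and bottom of $\mathcal X$ are affine. The layers of these prisms form generation 0. Given integers $k_j\ge2$, obtain generation $j$ as follows. Subdivide each base edgewise with factor $k_j$, and cut the prism over each new base into layers. Put $q_j=k_1\cdots k_j$. At most $n^{j+1}$ cells of generation $j$ lie over each base.

(i) In this part, constants depend on $\mathcal X$ and $D$. The bases of generation $j$ have volume at least $cq_j^{-m}$. Their diameter is at most $\delta_j=\delta_0/q_j$ for a suitable constant $\delta_0\ge\operatorname{diam}\mathcal X$. We use $\delta_j$ as the radius.

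By (5), the partitioning is $\sigma$-well-shaped, with $\sigma$ independent of the $k_j$. By comparison of volumes, a ball of radius $2\sqrt n\,\delta_j$ meets at most $C$ bases of generation $j$. So DOO expands at most $Cn^j$ cells of that generation, each with at most $nk_{j+1}^m$ children.

For $\delta_j\le\delta<\delta_{j-1}$, we also have $N(\delta)\le Cn^jq_j^m\le Cn^jk_j^m\Phi(\delta)$. Therefore

$$\Gamma(\varepsilon),\ W(\varepsilon)\le C\sum_{j\ge1:\ \delta_{j-1}>\varepsilon}n^jk_j^m. \tag{8}$$

Let $H=\log(\delta_0/\varepsilon)$. For a prescribed $\varepsilon$, choose

$$\lambda=\sqrt{2mH\log n}+\log n,\qquad k_j=\max\big\{2,\big\lceil(e^\lambda n^{-j})^{1/m}\big\rceil\big\}. \tag{9}$$

For $j\le J=\lfloor\lambda/\log n\rfloor$, we have $n^jk_j^m\le2^me^\lambda$. Also

$$\log q_J\ge\frac1m\sum_{j=1}^J(\lambda-j\log n)\ge\frac{(\lambda-\log n)^2}{2m\log n}=H.$$

Thus $\delta_J\le\varepsilon$, and (8) is at most $CJe^\lambda$. This proves the first claim.

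For the second claim, choose $k_j=\lceil n^{j/m}\rceil$. Then $\log q_{j-1}\ge j(j-1)\log n/(2m)$. So the indices in (8) satisfy $j\le1+\sqrt{2mH/\log n}$. Each term is at most $2^mn^{2j}$, so the sum is at most $C\exp(2\sqrt{2mH\log n})$.

(ii) Vertical lines through the vertices cut $\mathcal X$ into at most $v$ prisms, each of width at most 4 and height at most $4w_2$. Put $\delta_j=8/q_j$. Generation $j$ has at most $v2^{j+1}q_j$ cells, of diameter at most $\delta_j/2+4w_2$.

Use (9) with $H=\log(8\kappa)$ up to the first generation $J'$ with $\delta_{J'}\le w_2$. Then switch to edgewise subdivision with factor 2. As in (i), $2^jk_j\le2e^\lambda$ for $j\le J'$.

If $\delta\ge8w_2$, choose $j$ with $\delta_j\le\delta<\delta_{j-1}$. Then $N(\delta)\le v2^{j+1}q_j\le Cve^\lambda/\delta$.

If $\delta<8w_2$, note that generation $J'$ has at most $Cve^\lambda/w_2$ cells, of diameter at most $8w_2$. Hence $N(\delta)\le Cve^\lambda w_2/\delta^2$.

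In both cases $N(\delta)\le Cve^\lambda\Phi(\delta)$, and $e^\lambda\le C\,2^{\sqrt{2\log_2\kappa}}$. □

Part (ii) matches Theorem 9(i) for $n=2$ and $\varepsilon\le1/\kappa$. Part (i) matches both bounds of Theorem 9(ii). In that setting, not knowing $\varepsilon$ in advance doubles the exponent.

## 6 Example

Let $\mathcal X=[0,1]^2$ and $\|x\|=|x_1|$, so that the test functions are $\frac12|x_1-a_1|$. We measure the loss by $\delta N(\delta)$, which is at most 2 for dyadic vertical strips.

Start from the two triangles on either side of a diagonal. Use the layers of Section 5.2 with $k_j=2^{J+1-j}$ for $j=1,\dots,J$. This reaches width $\varepsilon=2^{-J(J+1)/2}$. For $1/q_j\le\delta<1/q_{j-1}$, we have $\delta N(\delta)\le2^{j+1}k_j=2^{J+2}$. Edgewise subdivision with factor 2 has $\varepsilon N(\varepsilon)=2/\varepsilon$.

| $\varepsilon$ | strips, at most | layers, at most | edgewise, at $\delta=\varepsilon$ |
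|---|---|---|---|
| $2^{-10}$ | 2 | 64 | 2048 |
| $2^{-21}$ | 2 | 256 | $2^{22}$ |
| $2^{-45}$ | 2 | 2048 | $2^{46}$ |

By Theorem 9, no hierarchy of triangles improves on the layers by more than a power of $\log(1/\varepsilon)$.

## 7 Conclusions

In a fixed dimension, and for polytopes with boundedly many vertices, the overhead of the partitioning in [15] can be reduced from $\Omega(R)$ to $\exp(O(\sqrt{\log R}))$. No simplicial partitioning does better, apart from the constant in the exponent. For objectives that ignore a direction, the best worst-case cost of certification by DOO is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$, whereas boxes need only $O(\log(1/\varepsilon))$ evaluations.

Two questions remain open. For $n\ge3$, we have found the constant in the exponent only for one ignored direction and well-shaped projections. For finite $\kappa$ and $\varepsilon<1/\kappa$, our upper bound controls the overhead, but not the cost of DOO at the worst location of the minimizer.

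## References

[1] F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.

[2] T.M. Chan. Optimal partition trees. *Discrete & Computational Geometry*, 47:661–690, 2012.

[3] A. Cohen, N. Dyn, F. Hecht, and J.-M. Mirebeau. Adaptive multiresolution analysis based on anisotropic triangulations. *Mathematics of Computation*, 81:789–810, 2012.

[4] H. Edelsbrunner and D.R. Grayson. Edgewise subdivision of a simplex. *Discrete & Computational Geometry*, 24(4):707–719, 2000.

[5] W. Fulton. *Intersection Theory*. Springer, 2nd edition, 1998.

[6] I.M. Gelfand, M.M. Kapranov, and A.V. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.

[7] J.-B. Grill, M. Valko, and R. Munos. Black-box optimization of noisy functions with unknown smoothness. In *Advances in Neural Information Processing Systems 28*, pages 667–675, 2015.

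[8] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, 1948.

[9] J. Matoušek. Efficient partition trees. *Discrete & Computational Geometry*, 8:315–334, 1992.

[10] J.-M. Mirebeau and A. Cohen. Greedy bisection generates optimally adapted triangulations. *Mathematics of Computation*, 81:811–837, 2012.

[11] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *Advances in Neural Information Processing Systems 24*, pages 783–791, 2011.

[12] J.M.G. Salmerón, G. Aparicio, L.G. Casado, I. García, E.M.T. Hendrix, and B.G. Tóth. Generating a smallest binary tree by proper selection of the longest edges to bisect in a unit simplex refinement. *Journal of Combinatorial Optimization*, 33, 2017.

[13] I. Soprunov and A. Zvavitch. Bezout inequality for mixed volumes. arXiv:1507.00765, 2015.

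[14] R. Sunkara and A. Tripathy. Adaptive partitioning schemes for optimistic optimization. In *International Conference on Machine Learning*, 2025. arXiv:2610.04039.

[15] J. Xu, T. van den Boom, and B. De Schutter. Optimistic optimization for continuous nonconvex piecewise affine functions. *Automatica*, Article 109476, 2021.
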